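# A Short Self-Contained Proof of the Domain-Aware Generalization Bound behind DAVINZ

Claude

*Autonomous unpublished manuscript*

## Abstract

The data valuation method DAVINZ (Wu et al., 2022) rests on a bound for the target-domain error of a wide deep network trained by gradient descent. The published proof imports an in-domain bound, which in turn imports a quantitative linearization theorem and the theory of the infinite-width neural tangent kernel. We replace this chain by four short lemmas that use only textbook probability. The statement needs one correction. Its hypothesis on the discrepancy class does not imply an inequality that the published proof draws from it, and we show by example that the bound is false as printed. Whenever that inequality holds, our proof gives the full bound with the original constants, without the width-dependent error term and without one of the two restrictions on the learning rate. In general, it gives the same bound plus the amount by which that inequality fails.

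## 1. Introduction

Valuing a dataset by training a *deep neural network* (DNN) on it is expensive. Wu et al. (2022) instead score a dataset by a generalization bound that can be evaluated at initialization. Their Theorem 1 bounds the target-domain error in terms of the training error, a complexity term built from the *neural tangent kernel* (NTK), and a discrepancy between the source and target samples.

Unfortunately, checking this theorem means following a long chain of results. Its in-domain part is quoted from Shu et al. (2022), who rely on the $O(n^{-1/2})$ linearization theorem of Lee et al. (2019) for networks of width $n$. That theorem needs convergence of the NTK to its infinite-width limit, a Lipschitz estimate for the Jacobian, a global convergence theorem, and a Grönwall argument.

This paper gives a direct proof (Sec. 4). The main observation is that *no rate of linearization is needed*. Subtracting a linear term from the squared loss halves its Lipschitz constant. The resulting estimate for linear models leaves a margin, independent of the width, inside the original bound. Any linearization error that tends to zero eventually fits in this margin, and such a qualitative statement has a short proof.

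We do not prove the theorem exactly as printed, because it is false in that form (Sec. 5.2). The published proof replaces a function by a pointwise upper bound inside an integral against a signed measure. We isolate the error of this step as a *transfer defect* and prove the bound with the defect added. Thus the original conclusion follows whenever the step is valid, and we give conditions under which it is (Sec. 5.1). The in-domain bound, which carries the analytic difficulty, needs no correction.

## 2. Related Work

**Generalization via the NTK.** Bounds involving $\boldsymbol y^\top\Theta^{-1}\boldsymbol y$ originate with Arora et al. (2019) and Cao & Gu (2019). The closest results to ours are those of Shu et al. (2022) and Wu et al. (2022), and we know of no other proof of the latter's theorem. From Arora et al. (2019) we take the plan of bounding the distance from initialization and applying Rademacher complexity with a union bound over radii. Our splitting of the loss is related to the factorization of Patrini et al. (2016). Here it pays for the union bound without changing the constants.

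**Linearization of wide networks.** The induction that confines gradient descent to a ball is standard (Du et al., 2019; Lee et al., 2019; Chizat et al., 2019). Liu et al. (2020) traced near-linearity to the small $\ell_\infty$ norm of backpropagated vectors, which is the mechanism of our Lemma A.1. Calvo-Ordoñez et al. (2026) streamlined the argument of Lee et al. by separating a Taylor remainder from a parameter gap, as we also do. Zhou et al. (2026) give explicit widths for a finite training horizon, and Zhu (2026) gives a machine-checked convergence proof for two layers. These works establish rates, which we do not need.

**Positivity of the kernel.** Bounding the NTK below by its output-layer block goes back to Jacot et al. (2018), and the convergence of that block is classical (Daniely et al., 2016). Lyu (2026) uses the null space of this block to test positivity for physics-informed networks. We use it to show that invertibility at finite width suffices, whereas Lee et al. (2019) assume that the limiting NTK is invertible.

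**Domain adaptation.** Our passage from source to target is the triangle-inequality argument of Ben-David et al. (2010), as adapted by Wu et al. (2022). Other bounds based on kernel mean discrepancy (Gretton et al., 2012) ask the transferred function to *belong* to the test class or to be approximated by it (Yu & Szepesvári, 2012; Redko et al., 2020). We show that being *dominated* by a member of the class is not enough.

## 3. Backgrounds and Notations

### 3.1. Domains and Errors

Let $\mathcal D_S,\mathcal D_T$ be distributions on $\mathcal X\times[0,1]$, where $\mathcal X$ is a subset of the unit ball of $\mathbb R^d$. Let $S=\{(x_i,y_i)\}_{i=1}^{m_S}$ and $T$, of size $m_T$, be independent i.i.d. samples from them. We write $\mathbb E_S,\mathbb E_T$ for sample averages.

The loss is $\ell(a,y)=(a-y)^2/2$. For $a,y\in[0,1]$ it is at most $1/2$ and is $1$-Lipschitz in $a$. Put $\mathcal L_{\mathcal D}(F)=\mathbb E_{\mathcal D}\,\ell(F(x),y)$, and define $\mathcal L_S$ likewise. For $\delta\in(0,1/2)$, let
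$$
\alpha_S=\sqrt{\log(4/\delta)/(2m_S)},\qquad \alpha_T=\sqrt{\log(4/\delta)/(2m_T)}.
$$
Unmarked norms are Euclidean or spectral.

### 3.2. Neural Tangent Kernel

The network has depth $L\ge2$ and widths $n_0=d$, $n_1=\dots=n_{L-1}=n$, $n_L=1$:
$$
a_0=x,\qquad z_{l+1}=U_la_l,\qquad a_l=\sigma(z_l)\ \ (1\le l<L),\qquad f(x,\theta)=z_L .
$$
Here $U_l=W^{(l)}/\sqrt{n_l}$, and $\theta$ collects the entries of all the $W^{(l)}$. The initialization $\theta_0$ is standard Gaussian and independent of $S,T$. As in Lee et al. (2019), $\sigma$ and $\sigma'$ are Lipschitz. We also allow ReLU, which is treated at the end of Appendix A.1.

Let $\phi(x)=\nabla_\theta f(x,\theta_0)$, and let $A$ be the matrix with rows $\phi(x_i)^\top$. The NTK matrix is $\Theta_0=AA^\top$, and $\widehat{\boldsymbol y}$ has entries $y_i-f(x_i,\theta_0)$. Gradient descent is
$$
\theta_{t+1}=\theta_t-\eta\nabla_\theta\mathcal L_S(f(\cdot,\theta_t)).
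$$

Wu et al. (2022) assume that the outputs lie in $[0,1]$. This must refer to the iterates: since $f$ is linear in the last layer, imposing it for all $\theta$ forces $f\equiv0$. We avoid the assumption by setting $f_t=\operatorname{clip}f(\cdot,\theta_t)$, where $\operatorname{clip}$ is the projection onto $[0,1]$. Training is not clipped. Under their assumption, our $f_t$ equals theirs.

## 4. The Domain-Aware Generalization Bound

### 4.1. Statement

Fix a class $\mathcal H$ of real functions on $\mathcal X$ and a predictor $f^*:\mathcal X\to[0,1]$. Wu et al. (2022) take $f^*$ to minimize $\mathcal L_{\mathcal D_T}+\mathcal L_{\mathcal D_S}$, but any choice is allowed here.

**Definition 1** (Domain Discrepancy). *The empirical discrepancy, and its population version over the $[0,1]$-valued members of $\mathcal H$, are*
$$
d_{\mathcal H}(T,S)=\sup_{h\in\mathcal H}|\mathbb E_Th-\mathbb E_Sh|,\qquad
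\bar d=\sup_{h\in\mathcal H,\ 0\le h\le1}|\mathbb E_{\mathcal D_T}h-\mathbb E_{\mathcal D_S}h|.
$$
*An empty supremum is $0$.*

**Definition 2** (Transfer Defect). *For $F:\mathcal X\to[0,1]$, let $g_F(x,y)=|\ell(F(x),y)-\ell(f^*(x),y)|$ and*
$$
\Delta(F)=\max\{0,\ \mathbb E_{\mathcal D_T}g_F-\mathbb E_{\mathcal D_S}g_F-\bar d\}.
$$

Wu et al. (2022) assume the *envelope condition*
$$
|f_t-f^*|\le h\le1\quad\text{for some }h\in\mathcal H. \tag{E}
$$
Its role in their proof is to conclude, in steps (c)–(g) of their Eq. (8), that $\Delta(f_t)=0$. The following theorem assumes neither (E) nor this conclusion.

**Theorem 1** (Domain-aware Generalization Bound). *There is an $N$, depending only on $d,L,\sigma,\mathcal D_S,m_S,\delta$, such that for each $n>N$ the following holds with probability at least $1-2\delta$ over $(\theta_0,S,T)$. If $\lambda_{\min}(\Theta_0)>0$, then for all $\rho\ge\max_i\|\phi(x_i)\|$, all $0<\eta\le m_S/\lambda_{\max}(\Theta_0)$ and all $t\ge0$,*
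$$
\mathcal L_{\mathcal D_S}(f_t)\le\mathcal L_S(f_t)+2\rho\sqrt{\widehat{\boldsymbol y}^\top\Theta_0^{-1}\widehat{\boldsymbol y}/m_S}+3\alpha_S, \tag{1}
$$
$$
\mathcal L_{\mathcal D_T}(f_t)\le\mathcal L_S(f_t)+2\rho\sqrt{\widehat{\boldsymbol y}^\top\Theta_0^{-1}\widehat{\boldsymbol y}/m_S}+d_{\mathcal H}(T,S)+\varepsilon_0+\Delta(f_t), \tag{2}
$$
*where $\varepsilon_0=4\alpha_S+\alpha_T+\mathcal L_{\mathcal D_T}(f^*)+\mathcal L_{\mathcal D_S}(f^*)$.*

Appendix A.1 contains the proof. The printed bound of Wu et al. (2022) is (2) with $2c/\sqrt n$ in place of $\Delta(f_t)$, for some constant $c>0$. When $\Delta(f_t)=0$, we therefore obtain it for every $c\ge0$. In the same way, (1) gives their imported Lemma A.1. Their further restriction $\eta<2n^{-1}(\lambda_{\min}(\Theta_\infty)+\lambda_{\max}(\Theta_\infty))^{-1}$, which involves the limiting NTK $\Theta_\infty$, is not needed.

### 4.2. Structure of the Proof

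The proof consists of four lemmas.

1. **Gradients barely move in a fixed ball** (Lemma A.1). Given the hidden layers, every backpropagated vector is Gaussian, so all its coordinates are small.
2. **The kernel is either always singular or bounded below** (Lemma A.2). This uses only the law of large numbers for the forward pass.
3. **Gradient descent follows the linear model** (Lemma A.3). One induction and one telescoping identity cover all times. The linear iterates have squared norm at most $\widehat{\boldsymbol y}^\top\Theta_0^{-1}\widehat{\boldsymbol y}$.
4. **Linear models satisfy the bound with room to spare** (Lemma A.4). The estimate has $11\alpha_S/4$ in place of $3\alpha_S$. It holds for all weight vectors at once, as it must, since the radius depends on $S$.

The first three lemmas make the linearization error smaller than the remaining $\alpha_S/4$. The limiting NTK and its convergence theorem never enter, and no Hessian estimate or Grönwall inequality is used.

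## 5. Properties of the Transfer Defect

### 5.1. When the Defect Vanishes

The next result identifies cases in which (2) is the original bound, and shows what (E) gives by itself.

**Proposition 1** (Control of the Defect). *Let $g=g_{f_t}$.*

*(i) $\Delta(f_t)=0$ if some $h\in\mathcal H$ with $0\le h\le1$ satisfies $\mathbb E_{\mathcal D_T}g-\mathbb E_{\mathcal D_S}g\le|\mathbb E_{\mathcal D_T}h-\mathbb E_{\mathcal D_S}h|$.*

*(ii) Suppose the two domains share the conditional law of $y$ given $x$. Then $\Delta(f_t)=0$ if $x\mapsto\mathbb E[g\mid x]$ belongs to $\mathcal H$. Under (E), this is automatic when $\mathcal H$ contains every measurable function between $0$ and any one of its members.*

*(iii) Under (E) alone, $\Delta(f_t)\le\mathbb E_{\mathcal D_S}[h-g]$.*

See Appendix A.2 for the proof. The inequality in (i) is what steps (c)–(e) of the published argument assert. Part (ii) gives natural conditions under which it is true. Step (c) of that argument already treats the labeling rule as common to both domains.

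### 5.2. The Defect Cannot Be Omitted

The constant function $1$ always satisfies (E), but it detects no difference between the domains. This leads to a counterexample.

**Proposition 2** (Failure of the Printed Bound). *Take $L=2$, $\sigma(z)=z$, $\mathcal H=\{1\}$, $\delta=1/20$ and $m_S=m_T=10^4$. There are a finite set $\mathcal X$ and two domains on it, both labeled by one network $f^*$, with the following property. For all large $n$, with probability at least $1/5$, the matrix $\Theta_0$ is invertible and, for all $0<\eta\le m_S/\lambda_{\max}(\Theta_0)$ and all $t\ge0$:*

*(i) $f(x,\theta_t)\in[0,1]$ on $\mathcal X$, and (E) holds;*

*(ii) with $\rho=\max_i\|\phi(x_i)\|$, inequality (2) without the term $\Delta(f_t)$ fails by more than $1/50$.*

The construction appears in Appendix A.3. Since $1/5>2\delta$ and $2c/\sqrt n\to0$, no choice of $c$ and $N$ makes the printed statement true.

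## 6. Conclusion & Discussion

We have proved the bound behind DAVINZ from textbook inequalities, with its original constants, under the transfer inequality on which its published proof relies. That inequality does not follow from the envelope condition, and without it the bound can fail. This concerns the guarantee and does not bear on the empirical results of Wu et al. (2022). As in their theorem, the width threshold $N$ is not explicit. Explicit widths would call for quantitative estimates such as those cited in Sec. 2.

## A. Proofs

### A.1. Proof of Theorem 1

Write $m=m_S$ and $\alpha=\alpha_S$. Note that $e^{-2m\alpha^2}=\delta/4$, and that $\alpha\ge1/\sqrt m$ because $\log8>2$. The symbols $O_P(1)$ and $o_P(1)$ mean bounded in probability and tending to zero in probability as $n\to\infty$.

Beyond elementary probability, we use three textbook facts.

- **(F1)** A $p\times q$ standard Gaussian matrix has norm $O_P(\sqrt p+\sqrt q)$ (Vershynin, 2012, Corollary 5.35).
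- **(F2)** If a function $Z$ of $m$ independent variables changes by at most $b$ when one variable is changed, then $\Pr(Z>\mathbb EZ+s)\le e^{-2s^2/(mb^2)}$ (McDiarmid, 1989).
- **(F3)** Let $S$ consist of $m$ i.i.d. draws from $\mathcal D$. Let $\Lambda_{x,y}:\mathbb R\to\mathbb R$ be $\kappa$-Lipschitz with $\Lambda_{x,y}(0)$ bounded, and let $\|\psi(x)\|\le\rho_0$. Then
$$
\mathbb E\sup_{\|w\|\le B}(\mathbb E_{\mathcal D}-\mathbb E_S)\Lambda_{x,y}(w^\top\psi(x))\le2\kappa\rho_0B/\sqrt m .
$$
This is symmetrization and contraction for a fixed ball (Shalev-Shwartz & Ben-David, 2014, Lemmas 26.2, 26.9 and 26.10).

**Lemma A.1** (Stable Gradients). *For fixed $x$ and $R$, both $f(x,\theta_0)$ and $\|\phi(x)\|$ are $O_P(1)$, and*
$$
\omega(x,R):=\sup_{\|w\|\le R}\|\nabla_\theta f(x,\theta_0+w)-\phi(x)\|=o_P(1).
$$

*Proof.* Plain symbols are evaluated at $\theta_0$ and symbols with a tilde at $\theta_0+w$. All estimates are uniform over $\|w\|\le R$.

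We have $\|\tilde U_l-U_l\|\le R/\sqrt{n_l}$. By (F1), $\|U_0\|=O_P(\sqrt n)$ and $\|U_l\|=O_P(1)$ for $l\ge1$. Since $\sigma$ is Lipschitz, $\|a_l\|=O_P(\sqrt{n_l})$. Starting from $\tilde a_0=a_0$, the identity
$$
\tilde z_{l+1}-z_{l+1}=(\tilde U_l-U_l)a_l+\tilde U_l(\tilde a_l-a_l)
$$
shows inductively that $\|\tilde z_l-z_l\|$ and $\|\tilde a_l-a_l\|$ are $O_P(1)$.

Backpropagation computes $q_L=1$, $b_l=U_l^\top q_{l+1}$ and $q_l=\sigma'(z_l)\odot b_l$ for $1\le l<L$. Hence $\|q_l\|=O_P(1)$. Let $v\in\mathbb R^n$ be the output weights. Then $b_l=M_lv/\sqrt n$, where $M_l$ depends only on the hidden layers and $\|M_l\|=O_P(1)$. Given those layers, each coordinate of $b_l$ is a centered Gaussian of variance at most $\|M_l\|^2/n$. A union bound gives
$$
\|b_l\|_\infty=O_P\big(\sqrt{(\log n)/n}\big).
$$
The same conditioning gives $f(x,\theta_0)=v^\top a_{L-1}/\sqrt n=O_P(1)$. Next,
$$
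\tilde q_l-q_l=\sigma'(\tilde z_l)\odot\big[\tilde U_l^\top(\tilde q_{l+1}-q_{l+1})+(\tilde U_l-U_l)^\top q_{l+1}\big]+[\sigma'(\tilde z_l)-\sigma'(z_l)]\odot b_l .
$$
Since $\sigma'$ is Lipschitz, the last term has norm at most
$$
\|\sigma'(\tilde z_l)-\sigma'(z_l)\|\,\|b_l\|_\infty=o_P(1). \tag{3}
$$
Downward induction gives $\|\tilde q_l-q_l\|=o_P(1)$.

Finally, $\nabla_{W^{(l)}}f=q_{l+1}(a_l/\sqrt{n_l})^\top$. Both factors have norm $O_P(1)$ and change by $o_P(1)$. ∎

**Lemma A.2** (Kernel Dichotomy). *Fix $x_1,\dots,x_m$. Either $\Theta_0$ is almost surely singular for every $n$, or $\Pr(\lambda_{\min}(\Theta_0)\ge\lambda)\to1$ for some $\lambda>0$.*

*Proof.* Let $G_l=(a_l(x_i)^\top a_l(x_j)/n_l)_{i,j}$, and define the continuous map
$$
\Psi(G)=\mathbb E_{z\sim\mathcal N(0,G)}[\sigma(z)\sigma(z)^\top].
$$
Set $\Sigma_0=G_0$ and $\Sigma_{l+1}=\Psi(\Sigma_l)$. Given the earlier layers, $G_{l+1}$ is an average of $n$ i.i.d. matrices with mean $\Psi(G_l)$ and second moment $O(1+\|G_l\|^2)$. By Chebyshev's inequality and induction, $G_l\to\Sigma_l$ in probability. The output layer contributes $G_{L-1}$ to $\Theta_0$, so $\Theta_0\succeq G_{L-1}$. This settles the case where $\Sigma_{L-1}$ is invertible.

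Otherwise, let $V_l$ be the range of $\Sigma_l$. If $u\perp V_{l+1}$, then $u^\top\sigma(z)=0$ for $\mathcal N(0,\Sigma_l)$-almost every $z$, and hence for all $z\in V_l$ by continuity. Thus $\sigma(V_l)\subseteq V_{l+1}$.

View each unit as the vector of its $m$ values on the inputs. The input units lie in $V_0$. By induction, the activations of layer $l$ lie in $V_l$ *for every $\theta$*. So $(f(x_i,\theta))_i$ always lies in the proper subspace $V_{L-1}$. The columns of its Jacobian $A$ lie there too, and $\Theta_0=AA^\top$ is singular. ∎

**Lemma A.3** (Tracking the Linear Model). *Let $r:\mathbb R^p\to\mathbb R^m$ have a continuous Jacobian $J$. Put $A=J(0)$ and $\Theta=AA^\top$. Suppose that $K\ge1$ bounds $\|A\|$, $\|r(0)\|$ and $\|\Theta^{-1}\|$, and that*
$$
\|J(w)-A\|\le\omega\le1/(6K^2)\qquad\text{whenever }\|w\|\le4K^3.
$$
*For $0<\gamma\le1/\|\Theta\|$, let $Q=I-\gamma\Theta$, $A^+=A^\top\Theta^{-1}$, and*
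$$
w_0=0,\qquad w_{t+1}=w_t-\gamma J(w_t)^\top r(w_t),\qquad u_t=A^+(Q^t-I)r(0).
$$
*Then for all $t$,*
$$
\|w_t\|\le4K^3,\qquad\|w_t-u_t\|\le8K^4\omega,\qquad\|u_t\|^2\le r(0)^\top\Theta^{-1}r(0).
$$

*Proof.* Write $r_s=r(w_s)$ and $J_s=J(w_s)$, and note that $0\preceq Q\preceq(1-\gamma/K)I$.

Suppose $w_0,\dots,w_t$ lie in the ball of radius $4K^3$. For $s<t$ we have $r_{s+1}=r_s-\gamma\bar J_sJ_s^\top r_s$, where $\bar J_s$ is the average of $J$ over the segment $[w_s,w_{s+1}]$. Therefore
$$
r_{s+1}=Qr_s+\nu_s,\qquad\|\nu_s\|\le3K\omega\gamma\|r_s\|. \tag{4}
$$
It follows that $\|r_{s+1}\|\le(1-\gamma/(2K))\|r_s\|$, and so $\gamma\sum_{s\le t}\|r_s\|\le2K^2$. Since $\|J_s\|\le2K$, we get $\|w_{t+1}\|\le4K^3$. By induction these estimates hold at all times.

Summing $A^+(r_{s+1}-r_s)=-\gamma A^\top r_s+A^+\nu_s$ over $s<t$, and substituting $r_t=Q^tr_0+\sum_{s<t}Q^{t-1-s}\nu_s$, gives
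$$
w_t-u_t=-\gamma\sum_{s<t}(J_s-A)^\top r_s-A^+\sum_{s<t}(I-Q^{t-1-s})\nu_s .
$$
Since $\|A^+\|\le\sqrt K$, this has norm at most $2K^2\omega+6K^{7/2}\omega\le8K^4\omega$.

Finally, $Q$ commutes with $\Theta$, so $\|u_t\|^2=r_0^\top(I-Q^t)^2\Theta^{-1}r_0\le r_0^\top\Theta^{-1}r_0$. ∎

**Lemma A.4** (Linear Models). *Fix $\theta_0$, and let $F_w(x)=\operatorname{clip}(f(x,\theta_0)+w^\top\phi(x))$. With probability at least $1-\delta/2$ over $S$, for all $w$ and all $\rho\ge\max_i\|\phi(x_i)\|$,*
$$
\mathcal L_{\mathcal D_S}(F_w)\le\mathcal L_S(F_w)+2\rho\|w\|/\sqrt m+11\alpha/4 .
$$

*Proof.* The loss is at most $1/2$, so we may assume $\alpha<1/4$. Choose a quantile $\rho_0$ such that, under $\mathcal D_S$,
$$
\Pr(\|\phi(x)\|>\rho_0)\le2\alpha^2\le\Pr(\|\phi(x)\|\ge\rho_0).
$$
Then $\max_i\|\phi(x_i)\|\ge\rho_0$, except with probability at most $(1-2\alpha^2)^m\le\delta/4$. Let $\chi(x)$ be the indicator of $\|\phi(x)\|\le\rho_0$. Put $\psi=\chi\phi$ and $\ell_w=\chi(x)\ell(F_w(x),y)$. Then
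$$
\mathcal L_{\mathcal D_S}(F_w)-\mathcal L_S(F_w)\le(\mathbb E_{\mathcal D_S}-\mathbb E_S)\ell_w+\alpha^2. \tag{5}
$$

Split the loss as $\ell_w=\Lambda_{x,y}(w^\top\psi)+(\tfrac12-y)\,w^\top\psi$, where
$$
\Lambda_{x,y}(s)=\chi(x)\big[\ell(\operatorname{clip}(f(x,\theta_0)+s),y)-(\tfrac12-y)s\big].
$$
The bracket has slope $f(x,\theta_0)+s-\tfrac12$ where clipping is inactive, and slope $y-\tfrac12$ elsewhere. Thus $\Lambda_{x,y}$ is $\tfrac12$-Lipschitz.

For integers $k\ge1$, let $Z_k=\sup_{\rho_0\|w\|\le k}(\mathbb E_{\mathcal D_S}-\mathbb E_S)\ell_w$. Apply (F3) to the first part of the loss. For the second part, a variance computation gives $\mathbb E\|(\mathbb E_{\mathcal D_S}-\mathbb E_S)(\tfrac12-y)\psi\|\le\rho_0/(2\sqrt m)$. Hence
$$
\mathbb EZ_k\le\frac{k}{\sqrt m}+\frac{k}{2\sqrt m}.
$$
(If $\rho_0=0$, then $\ell_w$ does not depend on $w$ and $\mathbb EZ_k=0$.) By (F2) with $b=1/(2m)$,
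$$
\Pr\Big(Z_k>\frac{2k}{\sqrt m}+\frac\alpha2\Big)\le\exp\Big(-8m\Big(\frac{k}{2\sqrt m}+\frac\alpha2\Big)^2\Big)\le e^{-2k^2}\,\frac\delta4 .
$$
These probabilities sum to less than $\delta/4$.

Outside the exceptional events, take $k=\lfloor\rho_0\|w\|\rfloor+1$. The right side of (5) is then at most
$$
\frac{2\rho\|w\|}{\sqrt m}+\frac2{\sqrt m}+\frac\alpha2+\alpha^2\le\frac{2\rho\|w\|}{\sqrt m}+\frac{11\alpha}4 .\qquad∎
$$

We now combine the lemmas.

**Linearization.** Take $r(w)=(f(x_i,\theta_0+w)-y_i)_i$ and $\gamma=\eta/m$ in Lemma A.3. Then $w_t=\theta_t-\theta_0$ and $u_t=A^+(I-Q^t)\widehat{\boldsymbol y}$. The bound $\|u_t\|^2\le\widehat{\boldsymbol y}^\top\Theta_0^{-1}\widehat{\boldsymbol y}$ uses only the invertibility of $\Theta_0$ and the restriction on $\eta$. Define
$$
\zeta(x)=\sup_{\eta,\,t}\big|f(x,\theta_t)-f(x,\theta_0)-u_t^\top\phi(x)\big|
$$
over the range of $\eta$ and $t$ in the theorem, and set $\zeta=0$ if $\Theta_0$ is singular. We claim that
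$$
\zeta(x)=o_P(1)\qquad\text{for each fixed }S\text{ and }x. \tag{6}
$$
This is trivial in the first case of Lemma A.2. In the second case, $\|A\|$, $\|r(0)\|$ and $\|\Theta_0^{-1}\|$ are $O_P(1)$. For each fixed $K$, Lemma A.1 gives $\omega:=\sum_i\omega(x_i,4K^3)=o_P(1)$. Taking first $K$ and then $n$ large, the hypotheses of Lemma A.3 hold with probability arbitrarily close to $1$. On that event,
$$
\zeta(x)\le4K^3\,\omega(x,4K^3)+8K^4\omega\,\|\phi(x)\|.
$$
The first term bounds the Taylor remainder at $w_t$, and the second bounds $|(w_t-u_t)^\top\phi(x)|$. Both are $o_P(1)$, which proves (6).

**The in-domain bound.** Let $Z=(\mathbb E_{\mathcal D_S}+\mathbb E_S)\min\{1,\zeta(x)\}$. By (6), Fubini's theorem and bounded convergence, $\mathbb EZ\to0$, where the expectation is over $(\theta_0,S)$. Choose $N$ so that $\Pr(Z>\alpha/4)\le\delta$ for $n>N$.

When $\Theta_0$ is invertible, $|f_t-F_{u_t}|\le\min\{1,\zeta\}$. Since the loss is $1$-Lipschitz,
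$$
\mathcal L_{\mathcal D_S}(f_t)-\mathcal L_S(f_t)\le\mathcal L_{\mathcal D_S}(F_{u_t})-\mathcal L_S(F_{u_t})+Z .
$$
Lemma A.4 with $w=u_t$ now gives (1), with failure probability at most $3\delta/2$.

**Passing to the target domain.** Fix $h\in\mathcal H$ with $0\le h\le1$. Apply (F2) once to each sample mean, in the direction determined by the sign of $\mathbb E_{\mathcal D_T}h-\mathbb E_{\mathcal D_S}h$. This gives
$$
\Pr\big(d_{\mathcal H}(T,S)+\alpha_S+\alpha_T<|\mathbb E_{\mathcal D_T}h-\mathbb E_{\mathcal D_S}h|\big)\le\delta/2 .
$$
Let $h$ run through a deterministic sequence along which $|\mathbb E_{\mathcal D_T}h-\mathbb E_{\mathcal D_S}h|$ increases to $\bar d$. The events above increase, so with probability at least $1-\delta/2$,
$$
\bar d\le d_{\mathcal H}(T,S)+\alpha_S+\alpha_T. \tag{7}
$$
If there is no such $h$, then (7) is trivial. With $g=g_{f_t}$,
$$
\begin{aligned}
\mathcal L_{\mathcal D_T}(f_t)
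&\overset{(a)}\le\mathcal L_{\mathcal D_T}(f^*)+\mathbb E_{\mathcal D_T}g\\
&\overset{(b)}\le\mathcal L_{\mathcal D_T}(f^*)+\mathbb E_{\mathcal D_S}g+\bar d+\Delta(f_t)\\
&\overset{(c)}\le\mathcal L_{\mathcal D_T}(f^*)+\mathcal L_{\mathcal D_S}(f^*)+\mathcal L_{\mathcal D_S}(f_t)+\bar d+\Delta(f_t).
\end{aligned}
$$
Here (a) and (c) are the triangle inequality, and (b) is Definition 2. Substituting (1) and (7) gives (2). The total failure probability is at most $2\delta$. ∎

**Remark (ReLU).** For ReLU, gradients are computed by backpropagation with $\sigma'(0)=0$. Smoothness was used in three places, and each has a direct replacement.

- *Estimate (3).* For $x=0$, all outputs and gradients vanish. For $x\ne0$, the coordinates of $z_l$ are conditionally centered Gaussians. Their variance tends to $2^{1-l}\|x\|^2/d>0$, by the first paragraph of the proof of Lemma A.2. So $O_P(n^{2/3})$ of them lie within $n^{-1/3}$ of zero. At most $n^{2/3}\|\tilde z_l-z_l\|^2$ of the others change activation. Hence $\|\sigma'(\tilde z_l)-\sigma'(z_l)\|=O_P(n^{1/3})$, and (3) holds.
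- *The matrix $A$ is the true Jacobian in Lemma A.2.* This holds almost surely. For $x\neq0$, almost surely either no pre-activation vanishes or some hidden layer has only strictly negative pre-activations. In the latter case, the true and backpropagated gradients are both zero.
- *Integrating the gradient along a segment.* Along a segment in parameter space, all pre-activations are continuous and piecewise polynomial. After subdividing, each is positive, negative or identically zero on each open piece. The chain rule holds there, which justifies (4) and the Taylor remainder bound.

### A.2. Proof of Proposition 1

Part (i) follows from the definition of $\bar d$.

For (ii), the function $\bar g(x)=\mathbb E[g\mid x]$ takes values in $[0,1]$ and has the same mean as $g$ in each domain. So (i) applies when $\bar g\in\mathcal H$. Under (E) we have $0\le g\le|f_t-f^*|\le h$, hence $0\le\bar g\le h$, and the closure property gives $\bar g\in\mathcal H$.

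For (iii), $\mathbb E_{\mathcal D_T}g\le\mathbb E_{\mathcal D_T}h\le\mathbb E_{\mathcal D_S}h+\bar d$, and $\mathbb E_{\mathcal D_S}[h-g]\ge0$. ∎

### A.3. Proof of Proposition 2

**The domains.** The dimension $d$ and a number $\tau\in(0,1)$ are chosen below. Under $\mathcal D_S$, let $x=(e_1+\tau e_j)/2$ with $j$ uniform on $\{3,\dots,d\}$, and let $y=1/2$. Let $\mathcal D_T$ be the point mass at $(e_2,1)$. Let $\mathcal X$ consist of these inputs. The network represents $f^*(x)=(e_1+e_2)^\top x$, which has zero error in both domains.

**The event.** Write $W$ and $v$ for the two layers at initialization. Then $f(x,\theta_0)=\beta^\top x$, where $\beta=W^\top v/\sqrt{nd}$ converges in law to $\mathcal N(0,I/d)$. Moreover,
$$
\phi(x)^\top\phi(x')=\frac{x^\top W^\top Wx'+\|v\|^2x^\top x'}{nd}=\frac2d\,x^\top x'+o_P(1). \tag{8}
$$
Let $\mathcal E$ be the event that the source inputs are distinct, $\|\beta\|<2$, and $\beta_1,\beta_2\in(12\tau,1/4)$. The limit of $\Pr(\mathcal E)$ as $n\to\infty$ can be made arbitrarily close to $1/4$ by taking $d$ large and then $\tau$ small. Fix $d$ and $\tau$ so that this limit exceeds $1/5$.

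We work on $\mathcal E$. There are finitely many inputs and samples, so the $o_P(1)$ terms below are uniform over them. They are also uniform in $\eta$ and $t$.

**The complexity term.** The matrix $X$ with rows $x_i^\top$ has full row rank. By (8), $\Theta_0=(2/d)XX^\top+o_P(1)$, so $\Theta_0$ is invertible with probability tending to $1$. Since $\widehat{\boldsymbol y}=X(e_1-\beta)$ and $\|e_1-\beta\|\le3$,
$$
\widehat{\boldsymbol y}^\top\Theta_0^{-1}\widehat{\boldsymbol y}\le9d/2+o_P(1),\qquad\rho^2\le1/d+o_P(1). \tag{9}
$$

**The outputs.** By (6), $f(x,\theta_t)=f_t^{\rm lin}(x)+o_P(1)$, where $f_t^{\rm lin}(x)=\beta^\top x+u_t^\top\phi(x)$.

The target input $e_2$ is orthogonal to all source inputs, so $A\phi(e_2)=o_P(1)$ by (8). The formula for $u_t$ then gives $f_t^{\rm lin}(e_2)=\beta_2+o_P(1)$.

Any two source inputs are within $\tau/\sqrt2$ of each other. By (8), (9) and the bound on $\|u_t\|$, the values of $f_t^{\rm lin}$ at these inputs differ by at most
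$$
(2+3)\tau/\sqrt2+o_P(1)\le4\tau+o_P(1).
$$
The vector of training residuals of $f_t^{\rm lin}$ is $-Q^t\widehat{\boldsymbol y}$, whose norm is at most $\|\widehat{\boldsymbol y}\|$. So at some training input,
$$
|f_t^{\rm lin}-\tfrac12|\le\max_i|\widehat y_i|\le\tfrac12(1-\beta_1)+\tau\le\tfrac12-5\tau .
$$
Hence $|f_t^{\rm lin}-\tfrac12|\le\tfrac12-\tau+o_P(1)$ at every source input. Outside an event of vanishing probability, all outputs on $\mathcal X$ therefore lie in $[0,1]$ at all times, and (E) holds with $h=1$. This proves (i).

**The two sides of the bound.** We have
$$
\mathcal L_{\mathcal D_T}(f_t)=\tfrac12(1-\beta_2)^2+o_P(1)\ge\tfrac9{32}-o_P(1).
$$
On the other hand, $\mathcal L_S(f_t)\le1/8$ and $d_{\mathcal H}(T,S)=0$. By (9), the right side of (2) without $\Delta(f_t)$ is at most
$$
\frac18+\frac{3\sqrt2}{100}+5\sqrt{\frac{\log80}{20000}}+o_P(1)\le0.242+o_P(1).
$$
Since $9/32>0.281$, (ii) follows. ∎

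**Remark.** The example also works when $\mathcal H$ is the unit ball of the reproducing kernel Hilbert space of $k(x,x')=e^{-\|x-x'\|^2/(2s^2)}$, for $s$ large. Indeed, $|f_t-f^*|\le1-\tau\le k(0,\cdot)\le1$ on $\mathcal X$, so (E) holds, while $d_{\mathcal H}(T,S)\le2/s$.
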